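# The Gale–Hoffman inequalities that remain facets under bounds on external flow and capacities

Claude

*Autonomous unpublished manuscript*

Under arbitrary lower and upper bounds on external flow and capacities, one can decide whether a Gale–Hoffman inequality defines a facet from the components of a residual network. If every interval of permitted values contains zero, the criterion becomes purely graph-theoretic, and a minimal system can be listed in incremental polynomial time. If a single interval may exclude zero, it is NP-complete to decide whether any of the inequalities is needed.

*Key words:* Facets, feasible flow, Gale–Hoffman inequalities, transshipment nodes, enumeration.

---

The Gale–Hoffman lemma [5, 7] describes the feasible pairs of external flow and capacities of a directed network by one inequality for each set of nodes. Wallace and Wets [17] proved that, in a connected network, such an inequality defines a facet exactly when the set and its complement are both arc-connected. Their theorem lets every node supply or absorb any amount. Once it is known that a node can only supply, that it is a transshipment node, or that its demand lies in a given range, arc-connectedness no longer decides the question. This paper gives the exact criterion for *every* choice of bounds on external flow and capacities, with fixed values and uncapacitated arcs allowed. It also gives the dimension of the face defined by each inequality. The theorem of [17] is the case without bounds. We then show that the facets can be listed efficiently when all the intervals contain zero, and that this hypothesis cannot be dropped for even one interval unless P = NP.

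The closest work on bounded data is that of Prékopa and Boros [11], whose elimination of redundant inequalities ends with linear programming on the surviving system. Wallace and Wets [16, 18] give preprocessing procedures, including reductions based on node types in uncapacitated networks. Several particular cases are well understood. For fixed capacities the feasible set is a base polyhedron, whose faces are described by Fujishige [4]. For bipartite networks with uncapacitated arcs and unit bounds there is the criterion of Balas and Pulleyblank [2]. For fixed external flow and interval capacities, Rada et al. [13] observe that exponentially many inequalities may be needed. Joormann, Orlin and Pfetsch [8] relate connectedness of one side of a cut to irreducible infeasible subsystems.

Let $[\mathcal N,\mathcal A]$ be a directed network without loops, with $n$ nodes and $m$ arcs. The arcs of a subset $\mathcal A_c$ have capacities, and the others are uncapacitated. For $Y\subset\mathcal N$, write $\vec Y$ for the arcs leaving $Y$ and $\overleftarrow Y$ for those entering it. Call $Y$ *admissible* if $\vec Y\subset\mathcal A_c$. Inclusions need not be strict. Paths are directed and may consist of a single node. A set is *arc-connected* if it induces a connected graph when directions are ignored. *Components* are also meant in the undirected sense, unless they are called strong.

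A pair $(f,c)\in\mathbb R^{\mathcal N}\times\mathbb R_+^{\mathcal A_c}$ is *feasible* if some flow $x\ge0$, with $x_k\le c_k$ on $\mathcal A_c$, has outflow minus inflow equal to $f_i$ at each node $i$. Sums of coordinates are written $f(Y)$, $c(\vec Y)$, and so on.

**Gale–Hoffman lemma.** *The pair $(f,c)$ is feasible if and only if $f(\mathcal N)=0$ and*
$$f(Y)\le c(\vec Y)\quad\text{for all admissible }Y.\qquad\square$$

Suppose now that each coordinate is confined to a nonempty interval:
$$\underline f_i\le f_i\le\overline f_i\quad(i\in\mathcal N),\qquad 0\le\underline c_k\le c_k\le\overline c_k\quad(k\in\mathcal A_c).$$
The intervals may be unbounded or reduce to a point. For uncapacitated arcs put $\overline c_k=\infty$. Let $P$ be the polyhedron of feasible pairs that respect the bounds, and assume $P\ne\emptyset$. An admissible set $Y$ defines the face
$$P_Y:=\{(f,c)\in P\mid f(Y)=c(\vec Y)\}.$$
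In particular, $P_\emptyset=P$.

We call $Y$, and the face $P_Y$, *essential* if $P_Y$ is a nonempty facet of $P$ that is not defined by one of the bounds. By standard polyhedral theory [14, Chapter 8], a family of Gale–Hoffman inequalities describes $P$, together with the bounds and the equations of the affine hull, if and only if it contains an inequality for each essential facet. A minimal family contains exactly one for each.

To state the criterion, add a node $0$ and an *external* arc $(0,i)$ for each $i\in\mathcal N$. The flow on this arc stands for $f_i$. Given an admissible $Y$, call an arc of $\mathcal A$ *inner* if it belongs to neither $\vec Y$ nor $\overleftarrow Y$. A *$Y$-circulation* is a circulation $x$ in the enlarged network with $l_k\le x_k\le u_k$, where
$$[l_k,u_k]:=\begin{cases}[\underline f_i,\overline f_i]&\text{if }k=(0,i),\\ [\underline c_k,\overline c_k]&\text{if }k\in\vec Y,\\ [0,0]&\text{if }k\in\overleftarrow Y,\\ [0,\overline c_k]&\text{if }k\text{ is inner.}\end{cases}$$
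Fix such an $x$. For each arc $k=(i,j)$, its *residual network* contains $i\to j$ if $x_k<u_k$, and $j\to i$ if $x_k>l_k$. Call $k$ *open* if $l_k<u_k$ and its ends lie in the same strong component of the residual network. The following coordinates are called *loose*:

- $f_i$, if $(0,i)$ is open;
- $c_k$ with $k\in\vec Y$, if $k$ is open;
- $c_k$ with $k\in\mathcal A_c\setminus\vec Y$, if $\underline c_k<\overline c_k$ and either $k$ is open or $x_k<\overline c_k$.

Let $\lambda(Y)$ be the number of loose coordinates and $\sigma(Y)$ the number of strong components. Let $\kappa(Y)$ be the number of components of the graph formed on $\mathcal N\cup\{0\}$ by the open inner arcs. Finally, put $\rho(Y):=\kappa(Y)-\sigma(Y)$.

The use of residual strong components to describe tight cuts is due to Picard and Queyranne [10]. We combine it with a dimension count for a projection, of the kind studied in general by Balas and Oosten [1].

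**Theorem (characterization under arbitrary bounds).** *Suppose $P\neq\emptyset$ and let $Y$ be admissible. The face $P_Y$ is nonempty if and only if a $Y$-circulation exists. In that case $\lambda(Y)$ and $\rho(Y)$ do not depend on the circulation chosen, and*
$$\dim P_Y=\lambda(Y)-\rho(Y).$$
*The set $Y$ is essential if and only if a $Y$-circulation exists,*
$$\lambda(Y)=\lambda(\emptyset)\quad\text{and}\quad\rho(Y)=\rho(\emptyset)+1.$$

**Proof.** A flow $x$ that realizes $(f,c)$ satisfies $f(Y)=x(\vec Y)-x(\overleftarrow Y)$. The inequality of $Y$ is therefore tight exactly when $x=c$ on $\vec Y$ and $x=0$ on $\overleftarrow Y$. Hence $P_Y$ is the projection of the polyhedron $L$ of triples $(x,f,c)$ in which $x$ is a $Y$-circulation and
$$f_i=x_{(0,i)}\ \ (i\in\mathcal N),\qquad c_k=x_k\ \ (k\in\vec Y),\qquad \max\{x_k,\underline c_k\}\le c_k\le\overline c_k\ \ (k\in\mathcal A_c\setminus\vec Y).$$
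Every $Y$-circulation extends to a point of $L$, which proves the first assertion.

Fix a $Y$-circulation $x$. We claim that an arc $k$ that is not open carries the same flow, equal to $l_k$ or $u_k$, in every $Y$-circulation. This is clear if $l_k=u_k$. Otherwise the ends of $k$ lie in different strong components. Then $x_k\in\{l_k,u_k\}$, since the two residual arcs of $k$ cannot both be present. For any other $Y$-circulation $x'$, the difference $x'-x$ decomposes into cycles of the residual network. Each cycle stays in one strong component, so $x'_k=x_k$.

Next let $k=(i,j)$ be open with $x_k=l_k$. The residual arc $i\to j$ and a residual path from $j$ to $i$ form a cycle. Sending a small amount around it moves $x_k$ strictly between its bounds. The case $x_k=u_k$ is symmetric. By averaging, we obtain a $Y$-circulation $x^*$ that is strictly between the bounds on all open arcs.

Thus the set of open arcs does not depend on $x$, and neither does the set of loose coordinates. A residual arc inside a strong component always comes from an open arc. The strong components are therefore the components of the graph of all open arcs, and $\rho(Y)$ does not depend on $x$.

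Extend $x^*$ to a point $(x^*,f^*,c^*)$ of $L$, choosing
$$\max\{x_k^*,\underline c_k\}<c^*_k<\overline c_k$$
for each loose $c_k$ with $k\notin\vec Y$. If $k\notin\vec Y$ and $c_k$ is not loose, then $c_k=\overline c_k$ throughout $L$. We have obtained the following:

(1) Each loose coordinate is strictly between its bounds at $(f^*,c^*)$. Each other coordinate is constant on $P_Y$ and equal to one of its bounds.

At $(x^*,f^*,c^*)$, every inequality of $L$ that involves the flow on an open arc or a loose coordinate is strict. So the affine hull of $L$ is obtained by fixing all the other variables and imposing flow conservation, $f_i=x_{(0,i)}$, and $c_k=x_k$ on $\vec Y$.

Consider an arbitrary perturbation of the $\lambda(Y)$ loose coordinates. It prescribes an arbitrary change of flow on the open external arcs and the open arcs of $\vec Y$. It is parallel to the affine hull of $P_Y$ exactly when conservation can be restored by changes, of either sign, on the open inner arcs. This is possible if and only if the prescribed net change is zero for each of the $\kappa(Y)$ components formed by those arcs.

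These conditions are the conservation equations of the graph obtained from the graph of all open arcs by contracting the open inner arcs. That graph has $\kappa(Y)$ nodes and $\sigma(Y)$ components, so the equations have rank $\rho(Y)$. This proves the dimension formula.

By (1), a coordinate that is loose for $Y$ is loose for $\emptyset$. If $\lambda(Y)<\lambda(\emptyset)$, some bound is tight on all of $P_Y$ but not on all of $P$. If $P_Y$ is then a facet, this bound defines it, so $Y$ is not essential. If $\lambda(Y)=\lambda(\emptyset)$, every bound that is tight on all of $P_Y$ is tight on all of $P$. In that case $Y$ is essential exactly when $\dim P_Y=\dim P-1$, that is, when $\rho(Y)=\rho(\emptyset)+1$. $\square$

The proof also settles two related questions. For $Y=\emptyset$ it gives the affine hull of $P$: the coordinates that are not loose are constant, and so is $f(K)$ for each component $K\subset\mathcal N$ formed by the open inner arcs. Moreover, $(f^*,c^*)$ lies in the relative interior of $P_Y$. Two essential sets $Y$ and $Y'$ therefore define the same facet exactly when the inequality of $Y'$ is tight at this point.

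To recover [17], let the network be connected, let $f$ be unrestricted, and let all $\overline c_k$ be positive. A $Y$-circulation then exists for each admissible $Y$. Every external arc is residual in both directions, so $\sigma(Y)=1$ and every coordinate with a nondegenerate interval is loose. Also,
$$\rho(Y)=\operatorname{comp}(Y)+\operatorname{comp}(\mathcal N\setminus Y),$$
where $\operatorname{comp}$ counts the components of an induced subnetwork. So $Y$ is essential exactly when both sides are nonempty and arc-connected, whatever the capacity intervals are.

In general, once $\lambda(\emptyset)$ and $\rho(\emptyset)$ are known, testing $Y$ takes one maximum flow computation and linear additional time. The test is at least as hard as comparing a maximum flow value with a given $v>0$. To see this, take a network with fixed capacities, source $s$ and sink $t'$, and append an arc $(t',t)$ of fixed capacity $v$. Require $f_s\ge0$, $f_t\le0$, and $f_i=0$ elsewhere. Then $\mathcal N\setminus\{t\}$ is essential if and only if the maximum flow value is at least $v$.

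No flow computation is needed when *the bounds allow zero*, by which we mean that
$$\underline f\le0\le\overline f,\qquad\underline c=0.$$
This covers any mixture of supply, demand, transshipment and unrestricted nodes, with or without finite limits. Call the nodes of $S:=\{i\mid\overline f_i>0\}$ *sources* and those of $T:=\{i\mid\underline f_i<0\}$ *sinks*. A node may be both.

Arcs with $\overline c_k=0$ can be deleted. Every flow decomposes into paths from $S$ to $T$ and cycles, and the cycles can be discarded. So a node that lies on no walk from $S$ to $T$ has $f_i=0$ on $P$, and the capacities of its arcs are constrained only by their bounds. Such nodes can be deleted too, and the remaining components treated separately. We may therefore assume that the network is *reduced*: it is connected, all $\overline c_k$ are positive, and every node can be reached from $S$ and can reach $T$.

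A *rooted bond* is a pair $(Y,Z)$ of disjoint, nonempty, arc-connected sets such that

(a) $S\cup T\subset Y\cup Z$;

(b) each node of $Y$ can be reached from a source by a path inside $Y$, and each node of $Z$ can reach a sink by a path inside $Z$;

(c) $\vec Y=\overleftarrow Z\subset\mathcal A_c$.

Some transshipment nodes may belong to neither set. The set $Y$ determines $Z$, which consists of the nodes that can reach a sink while avoiding $Y$.

**Theorem (characterization when the bounds allow zero).** *Suppose the bounds allow zero and the network is reduced. Then $(Y,Z)\mapsto P_Y$ is a bijection from the rooted bonds onto the essential facets. The bounds, the equation $f(\mathcal N)=0$ and the inequalities of the rooted bonds describe $P$, and none of the latter can be omitted.*

**Proof.** For an admissible $W$, apply the preceding theorem to the zero circulation. Its residual network consists of the arcs $0\to s$ for $s\in S$, the arcs $t\to0$ for $t\in T$, and $\mathcal A\setminus\overleftarrow W$. Let $C$ be the strong component of $0$, and put
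$$Y:=C\cap W,\qquad Z:=C\cap(\mathcal N\setminus W).$$

A residual cycle that leaves $W$ can return to it only through $0$. Hence an arc of $\vec W$ is open exactly when both of its ends lie in $C$. The other capacities are always loose. For $i\in S\cup T$, the coordinate $f_i$ is loose exactly when $i\in C$. A strong component other than $C$ contains only inner open arcs, so it contributes one to both $\kappa(W)$ and $\sigma(W)$. It follows that
$$\rho(W)=\operatorname{comp}(Y)+\operatorname{comp}(Z).$$

For $W=\emptyset$ the component $C$ contains all nodes. Thus $\lambda(\emptyset)=|S\cup T|+|\mathcal A_c|$ and $\rho(\emptyset)=1$. The affine hull of $P$ is therefore given by $f(\mathcal N)=0$ and $f_i=0$ for $i\notin S\cup T$. Moreover, $W$ is essential if and only if

(2) $C$ contains $S\cup T$ and both ends of every arc of $\vec W$, and $\operatorname{comp}(Y)+\operatorname{comp}(Z)=2$.

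Suppose (2) holds. We show that $(Y,Z)$ is a rooted bond. Property (a) is immediate. A residual path from $0$ to a node of $Y$ stays in $W$ after its first arc, and a residual path from a node of $Z$ to $0$ avoids $W$. Both paths stay in $C$, which gives (b).

For (c), let $(i,j)$ be an arc with $i\in Y$ and $j\in W$. Follow a path from $j$ to $T$ until it first meets a sink or the tail of an arc of $\vec W$. This portion lies in $W$ and ends in $C$, so $j\in Y$. Together with (2), this gives $\vec Y=\vec W$. Similarly, let $(i,j)$ be an arc with $j\in Z$ and $i\notin W$. Trace a path from $S$ to $i$ backwards until it first meets a source or the head of an arc of $\vec W$. This shows that $i\in Z$, so $\overleftarrow Z=\vec W$.

If $Y$ were empty, $Z$ would contain $T$ and have no entering arc. Since every node reaches $T$, we would have $Z=\mathcal N$, contrary to (2). Symmetrically, $Z\neq\emptyset$. Hence both sets are arc-connected, and $(Y,Z)$ is a rooted bond. As $W\setminus Y$ contains no source or sink, $P_W=P_Y$.

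Conversely, let $(Y,Z)$ be any rooted bond and take $W=Y$. By (b), in the residual network $0$ reaches all of $Y$, and all of $Z$ reaches $0$. A path from a node of $Y$ to $T$ either stays in $Y$ or first leaves it for $Z$, so all of $Y$ reaches $0$. Symmetrically, $0$ reaches all of $Z$. No other node of $\mathcal N$ reaches $0$, because the arcs of $\overleftarrow Y$ are not residual and those of $\overleftarrow Z$ start in $Y$. Thus $C=\{0\}\cup Y\cup Z$, and (2) holds.

Finally, suppose that the rooted bonds $(Y,Z)$ and $(Y',Z')$ define the same facet. On the affine hull of $P$, their inequalities are positive multiples of each other. So for some $\alpha>0$ and $\beta$,
$$\mathbf 1_{Y'}=\alpha\mathbf 1_Y+\beta\ \text{ on }S\cup T,\qquad \mathbf 1_{\vec{Y'}}=\alpha\mathbf 1_{\vec Y}.$$
Since $Y$ contains a source and misses a sink, $\alpha=1$ and $\beta=0$. Now $Y$ is the set of nodes reachable from $S\cap Y$ without using $\vec Y$, and the same holds for $Y'$. Hence $Y=Y'$. $\square$

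For a bipartite network with uncapacitated arcs, supplies in $[0,1]$ and demands in $[0,1]$, this is the connectedness condition of Balas and Pulleyblank [2]. The resemblance between the two criteria was noted in [17], and both are now cases of one theorem.

Because transshipment nodes are allowed, the theorem also covers node capacities, by the usual splitting of nodes. It covers undirected edges as well. An edge $\{i,j\}$ is replaced by a capacitated arc $(p,q)$ between two new transshipment nodes, with uncapacitated arcs from $i$ and $j$ to $p$, and from $q$ to $i$ and $j$.

The saving over arc-connectedness can be exponential. Take nodes $1,\dots,n$, with capacitated arcs $(i,i+1)$ for $i<n$ and $(j,i)$ for all $j>i$. Let $S=\{1\}$ and $T=\{n\}$. All $2^n-2$ nonempty proper subsets pass the test of [17], but there are only $n-1$ rooted bonds, given by $Y=\{1,\dots,i\}$ for $i<n$.

**Implementation.** The last example shows that an efficient procedure cannot first list the sets that pass the test of [17] and then filter them. For minimal cuts between two given nodes, efficient procedures are due to Tsukiyama et al. [15] and Provan and Shier [12]. We borrow their idea of enlarging one side by a node and then absorbing whatever has been cut off. To handle many sources we add a second operation, which merges two sets already found. Closing a list under a pairwise operation is a familiar device in enumeration; see [9] for the circuits of a matroid.

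Assume that the bounds allow zero and that the network is reduced, and fix a sink $t$. A *seed* is a nonempty arc-connected set $U$ each of whose nodes can be reached from a source inside $U$. Let $\hat U$ consist of $U$ and all nodes reachable from it along uncapacitated arcs. This is again a seed. If $t\notin\hat U$, define

- $X$ as the set of nodes that can reach a sink while avoiding $\hat U$;
- $Z$ as the component of $X$ that contains $t$;
- $H_t(U)$ as the set of nodes that can be reached from a source while avoiding $Z$.

If $t\in\hat U$, we leave $H_t(U)$ undefined.

**Lemma (completion of a seed).** *If $H_t(U)$ is defined, then $(H_t(U),Z)$ is a rooted bond and $U\subset H_t(U)$. If $(Y^*,Z^*)$ is any rooted bond with $U\subset Y^*$ and $t\in Z^*$, then $H_t(U)$ is defined and is contained in $Y^*$.*

**Proof.** Put $Y:=H_t(U)$. The seed $\hat U$ avoids $Z$, so $\hat U\subset Y$. An arc that enters a component of $X$ must start in $\hat U$, since otherwise its tail would belong to that component. Thus every arc entering $Z$ starts in $Y$ and is capacitated. Every arc leaving $Y$ enters $Z$, by the definition of $Y$. This proves (c), and (b) follows directly from the definitions.

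Let $Z'\ne Z$ be a component of $X$, and consider a path from $S$ to a node of $Z'$. Its final portion inside $Z'$ either starts at a source or is entered from $\hat U$. Hence $Z'\subset Y$. Every sink lies in $\hat U\cup X$, and every source outside $Z$ lies in $Y$. This proves (a).

To see that $Y$ is arc-connected, first take $v\in Y\setminus(\hat U\cup X)$. A path from $v$ to $T$ must meet $\hat U$. It cannot meet $X$ earlier, because $v\notin X$. Its initial portion therefore joins $v$ to $\hat U$ inside $Y$.

Next take a component $Z'\ne Z$ of $X$. Since the network is connected, some arc joins $Z'$ to a node $w\notin X$. If this arc enters $Z'$, then $w\in\hat U$. If it leaves $Z'$, then $w\in Y\setminus X$, and $w$ is already joined to $\hat U$ inside $Y$. So $Y$ is arc-connected.

For the second assertion, $\hat U\subset Y^*$ because $Y^*$ is admissible. Thus $t\notin\hat U$. By (b), $Z^*\subset X$. As $Z^*$ is arc-connected and contains $t$, we get $Z^*\subset Z$. A path from a source that avoids $Z$ starts in $Y^*$ by (a), and cannot leave $Y^*$ by (c). Hence $Y\subset Y^*$. $\square$

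The following procedure is called once for each sink $t$.

```
procedure RootedBonds(t: sink);
begin
  List := empty;
  for each source s do Add({s});
  for each Y in List, in order of arrival, do begin
    for each head j of an arc leaving Y do Add(Y ∪ {j});
    for each Y' before Y in List with Y ∩ Y' ≠ ∅ do Add(Y ∪ Y');
  end;
end;
```

The call Add($U$) appends $H_t(U)$ to the list if it is defined and not yet present. It also outputs the inequality of this set, unless that has already been done for an earlier sink. The main loop runs until every member of the growing list has been treated.

**Theorem (enumeration).** *Suppose the bounds allow zero and the network is reduced, with $n\ge2$. These calls output exactly one inequality for each essential facet, and no others. For every $r\ge1$, within time $O(nmr(r+n))$ they either produce $r$ inequalities or terminate.*

**Proof.** Every argument of Add is a seed, so by the lemma only rooted bonds are listed.

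Let $(Y^*,Z^*)$ be a rooted bond, and choose a sink $t\in Z^*$. Among the members of the final list for $t$ that are contained in $Y^*$, let $Y_1,\dots,Y_p$ be the maximal ones. The lemma has three consequences.

First, each source $s\in Y^*$ lies in some $Y_a$, because $s\in H_t(\{s\})\subset Y^*$. Second, the $Y_a$ are pairwise disjoint. If two of them met, the completion of their union would be a larger member of the list inside $Y^*$. Third, no arc leads from $Y_a$ to a node $j\in Y^*\setminus Y_a$, since $H_t(Y_a\cup\{j\})$ would again contradict maximality.

By (b), the first and third facts imply that the $Y_a$ cover $Y^*$. They therefore partition $Y^*$ into sets with no arcs between them. Since $Y^*$ is arc-connected, $p=1$ and $Y_1=Y^*$. Thus every rooted bond is listed, and the preceding theorem gives the first assertion.

As long as at most $r$ inequalities have been output, each list has at most $r$ members. The number of calls to Add is then at most $n(n+rn+r^2)$. Each call needs a fixed number of graph searches, and look-ups in binary tries of incidence vectors. This takes time $O(m+n)=O(m)$. $\square$

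The procedure stores its output, and its running time is quadratic in the number of facets. We do not know whether the delay between successive outputs can be made polynomial in $n$ and $m$ alone.

For general bounds, each inequality is still easy to test, but the essential ones can be hard to find. The next result is a variant of the known hardness of separation for robust network design with interval demands [3]. Its purpose is to show that one exceptional interval is enough.

**Theorem (one interval excluding zero).** *For rational or infinite bounds with $P\ne\emptyset$, deciding whether an essential set exists is NP-complete, even if all intervals but one contain zero. Consequently, unless $\mathrm P=\mathrm{NP}$, the essential facets of such instances cannot be listed in time polynomial in the input size and their number.*

**Proof.** Membership in NP follows from the first theorem. We reduce from the following NP-complete problem [6, GT24]. Given a bipartite graph with sides $V_1,V_2$ and edge set $E$, and an integer $q\ge2$, are there sets $I\subset V_1$ and $J\subset V_2$ of size $q$ with $I\times J\subset E$?

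Take $\mathcal N=V_1\cup V_2\cup\{g,h\}$. Require $f_i\in[0,1]$ on $V_1$, $f_j\in[-1,0]$ on $V_2$, and $f_g=f_h=0$. Introduce uncapacitated arcs $(i,g)$ for $i\in V_1$, $(h,j)$ for $j\in V_2$, and $(i,j)$ for $(i,j)\in(V_1\times V_2)\setminus E$. The only capacitated arc is $(g,h)$, and its capacity is fixed at $q-1$.

Let $Q\supset P$ be defined by the bounds and $f(\mathcal N)=0$. A small positive multiple of any external flow in $Q$ can be routed through $(g,h)$. So $P$ and $Q$ have the same affine hull, and an essential set exists if and only if $P\ne Q$.

If $I$ and $J$ exist, put $f=1$ on $I$, $f=-1$ on $J$, and $f=0$ elsewhere. The set $Y=I\cup\{g\}\cup(V_2\setminus J)$ is admissible, and $f(Y)=q>c(\vec Y)$. Hence $P\ne Q$.

Conversely, suppose a point of $Q$ violates the inequality of an admissible $Y$. Put $I:=Y\cap V_1$ and $J:=V_2\setminus Y$. Then
$$\min\{|I|,|J|\}\ge f(Y)>c(\vec Y)\ge0.$$
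So $I$ and $J$ are nonempty. Admissibility now forces $g\in Y$, $h\notin Y$ and $I\times J\subset E$. Thus $c(\vec Y)=q-1$, and both sets have at least $q$ elements.

A listing algorithm of the stated kind would decide this problem. It suffices to run it for the time it is allowed when there are no essential facets. $\square$

We close with a small illustration. Take four nodes and the capacitated arcs $(1,3)$, $(2,3)$, $(1,4)$, $(2,4)$, $(3,4)$. The criterion of [17] retains twelve inequalities. If $f_1,f_2\ge0$, $f_3=0$ and $f_4\le0$, the procedure lists $\{1\}$, $\{2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$, which give
$$f_1\le c_{13}+c_{14},\qquad f_2\le c_{23}+c_{24},\qquad f_1\le c_{14}+c_{34},\qquad f_2\le c_{24}+c_{34},$$
$$f_1+f_2\le c_{14}+c_{24}+c_{34}.$$
The last set is found only by merging.

If all capacities are then fixed at 1, the first theorem applies with $\lambda(\emptyset)=3$ and $\rho(\emptyset)=1$. For $Y=\{1\}$, the open arcs are $(0,1)$, $(0,2)$, $(0,4)$ and $(2,4)$. Hence $\lambda(Y)=3$ and $\rho(Y)=4-2=2$, so $f_1\le2$ defines a facet.

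## References

[1] E. Balas and M. Oosten, "On the dimension of projected polyhedra," *Discrete Applied Mathematics* 87 (1998) 1–9.

[2] E. Balas and W. Pulleyblank, "The perfectly matchable subgraph polytope of a bipartite graph," *Networks* 13 (1983) 495–516.

[3] V. Cacchiani, M. Jünger, F. Liers, A. Lodi and D.R. Schmidt, "Single-commodity robust network design with finite and Hose demand sets," *Mathematical Programming* 157 (2016) 297–342.

[4] S. Fujishige, "A characterization of faces of the base polyhedron associated with a submodular system," *Journal of the Operations Research Society of Japan* 27 (1984) 112–129.

[5] D. Gale, "A theorem on flows in networks," *Pacific Journal of Mathematics* 7 (1957) 1073–1082.

[6] M.R. Garey and D.S. Johnson, *Computers and Intractability* (Freeman, San Francisco, 1979).

[7] A.J. Hoffman, "Some recent applications of the theory of linear inequalities to extremal combinatorial analysis," *Proceedings of Symposia in Applied Mathematics* 10 (1960) 113–128.

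[8] I. Joormann, J.B. Orlin and M.E. Pfetsch, "A characterization of irreducible infeasible subsystems in flow networks," *Networks* 68 (2016) 121–129.

[9] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich and K. Makino, "On the complexity of some enumeration problems for matroids," *SIAM Journal on Discrete Mathematics* 19 (2005) 966–984.

[10] J.-C. Picard and M. Queyranne, "On the structure of all minimum cuts in a network and applications," *Mathematical Programming Study* 13 (1980) 8–16.

[11] A. Prékopa and E. Boros, "On the existence of a feasible flow in a stochastic transportation network," *Operations Research* 39 (1991) 119–129.

[12] J.S. Provan and D.R. Shier, "A paradigm for listing (s,t)-cuts in graphs," *Algorithmica* 15 (1996) 351–372.

[13] M. Rada, M. Hladík, E. Radová Garajová, F. Carrabs, R. Cerulli and C. D'Ambrosio, "Minimum cost network flow with interval capacities: The worst-case scenario," arXiv:2602.01360 (2026).

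[14] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[15] S. Tsukiyama, I. Shirakawa, H. Ozaki and H. Ariyoshi, "An algorithm to enumerate all cutsets of a graph in linear time per cutset," *Journal of the ACM* 27 (1980) 619–632.

[16] S.W. Wallace and R.J.-B. Wets, "Preprocessing in stochastic programming: The case of uncapacitated networks," *ORSA Journal on Computing* 1 (1989) 252–270.

[17] S.W. Wallace and R.J.-B. Wets, "The facets of the polyhedral set determined by the Gale–Hoffman inequalities," *Mathematical Programming* 62 (1993) 215–222.

[18] S.W. Wallace and R.J.-B. Wets, "Preprocessing in stochastic programming: The case of capacitated networks," *ORSA Journal on Computing* 7 (1995) 44–62.
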